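# The overhead of Jacobi–Davidson over a linear system solution can be exponential

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Jacobi–Davidson method with inner conjugate gradients is regarded as optimal because the smallest eigenpair of a positive definite matrix $A$ seems to cost little more than a linear system with the same preconditioner $K$. We determine how far this is true in exact arithmetic. Let $K^{-1}A$ have $d$ distinct eigenvalues $\sigma_j$, so that every linear system is solved in $d$ iterations, and let the relative eigenvalue gap be at least $\gamma$. We consider the simplified method with Rayleigh quotient shifts, the initial quotient being closer to the first eigenvalue than to the second. Its worst-case rate under the best stopping strategy is shown to be exactly the conjugate gradient rate of $\bigcup_j[\gamma\sigma_j,\sigma_j]$. One digit may therefore cost more than $\gamma^{-d/2}$ iterations. For suitable initial vectors close enough to the eigenvector, the lower bound extends to subspace acceleration and to single-vector LOBPCG. With subspace acceleration and a fixed shift, $O(d/\sqrt\gamma)$ iterations per digit suffice. No deterministic method improves on this order when the $\sigma_j$ are unrestricted.

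KEY WORDS: eigenvalue; Jacobi–Davidson; conjugate gradients; preconditioning; lower bounds

## 1. INTRODUCTION

We study the cost of computing the smallest eigenpair of a symmetric positive definite matrix $A$ with a preconditioner $K$ that was designed for linear systems with $A$.

The Jacobi–Davidson (JD) method [1] improves an approximate eigenvector by solving a projected system with matrix $A-\eta I$. The shift $\eta$ is first a fixed target, and later the Rayleigh quotient $\theta$. Notay [2] showed that these systems can be solved by preconditioned conjugate gradients (CG) without updating $K$, because their condition number exceeds that of $K^{-1}A$ only by a factor related to the eigenvalue gap. He also linked the inner and outer residuals. He concluded that the eigenproblem carries a moderate overhead relative to a linear system, caused mainly by restarting CG.

This conclusion compares two condition number estimates. However, CG often does much better than its condition number estimate, and many preconditioners are built to cluster the spectrum. One would like to know whether the conclusion holds for the actual cost of the linear system, possibly with a better stopping strategy.

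We show that it does not, and we find what replaces it. Suppose that $K^{-1}A$ has distinct eigenvalues $\sigma_1,\dots,\sigma_d$ and that $1-\lambda_1/\lambda_2\ge\gamma$. The shift can spread these $d$ points over the whole set

$$E=\bigcup_{j=1}^d[\gamma\sigma_j,\sigma_j].$$

We prove that the worst-case rate of simplified JD with $\eta=\theta$ is exactly the CG rate of $E$. A fixed number of inner iterations comes arbitrarily close to this rate, and no stopping strategy exceeds it. This holds for every initial Rayleigh quotient in $(\lambda_1,(\lambda_1+\lambda_2)/2)$, the range considered in Reference [2]. The worst case is taken over initial vectors and over matrices of all orders.

We then evaluate the rate. The number of iterations per digit can be exponential in $d$, and it is unbounded for each fixed $d\ge2$. Thus the switch to $\eta=\theta$, and not the restart, can be the dominant overhead. For comparison, we show that shift-and-invert Lanczos has the best worst-case rate among deterministic methods when only $d$ and $\gamma$ are prescribed.

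Several earlier works are related to ours. Stopping criteria are refined in References [3, 4]. References [4, 5] take as their benchmark CG applied to $(A-\lambda_1I)\mathbf x=0$, and the view that eigensolvers imitate this process near the solution underlies Section 4.2. That benchmark already contains the shift, so it suffers the loss studied here. Accelerated rates in terms of condition numbers are obtained, for instance, in References [6, 7], and lower bounds in those terms for linear systems in Reference [8].

The CG rate of a set is a classical notion [9], estimated for two intervals in Reference [10]. Upper bounds for several clusters go back to Axelsson [11]; see also Reference [12]. It is known that widening eigenvalues into clusters can delay CG [13]. We know of no earlier determination of the JD rate from the whole spectrum of $K^{-1}A$. The main difficulty is that the shift and the projection change at every outer step, so that the iterates are not polynomials in a single matrix applied to the initial vector.

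Section 2 recalls the method. The upper bound is proved in Section 3 and the lower bounds in Section 4. The rate is evaluated in Section 5, and other eigensolvers are considered in Section 6.

### 1.1. Notation

Arithmetic is exact. The target is absorbed in $A$, so that it equals zero. The eigenvalues of $A$ are $0<\lambda_1<\lambda_2\le\cdots$, and $\mathbf u_1$ is a unit eigenvector for $\lambda_1$.

We fix $\gamma\in(0,1)$ and, after scaling $K$, a set $S=\{1=\sigma_1<\dots<\sigma_d=\kappa\}$. The class $\mathcal P(S,\gamma)$ consists of the symmetric positive definite pairs $(A,K)$ such that the spectrum of $K^{-1}A$ lies in $S$ and $1-\lambda_1/\lambda_2\ge\gamma$. We write $T_m$ for the Chebyshev polynomials, and

$$\omega(x)=\ln\frac{1+\sqrt x}{1-\sqrt x}=\operatorname{arccosh}\frac{1+x}{1-x},\qquad \omega=\omega(\gamma).$$

A *residual polynomial* is a real polynomial with $p(0)=1$. Let $a_N$ be the minimum of $\max_E|p|$ over residual polynomials of degree at most $N$. Since $a_{N+N'}\le a_Na_{N'}$, the *rate* $g=\lim N^{-1}\ln(1/a_N)$ exists, and

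$$a_N\ge e^{-gN}\quad\text{for all }N.\tag{1}$$

An interval $[x,y]$ has rate $\omega(x/y)$. Hence $\omega(\gamma/\kappa)\le g\le\omega$.

## 2. THE JACOBI–DAVIDSON METHOD

For a unit vector $\mathbf u$, let

$$\theta=(\mathbf u,A\mathbf u),\qquad \mathbf r=A\mathbf u-\theta\mathbf u,\qquad \delta=\frac{\theta-\lambda_1}{\lambda_2-\lambda_1}.$$

We say that the error is *reduced by* $\varepsilon$ when $\delta\le\varepsilon^2\delta_0$, where $\delta_0$ is the initial value. Expansion in eigenvectors gives $(\mathbf u,\mathbf u_1)^2\ge1-\delta$ and $\|\mathbf r\|^2\ge(\lambda_2-\lambda_1)^2\delta(1-\delta)$. For $\delta<1/2$, lower bounds on $\delta$ therefore also bound the residual from below.

The correction equation is

$$(I-\mathbf u\mathbf u^{\rm T})(A-\eta I)\mathbf t=-\mathbf r,\qquad\mathbf t\perp\mathbf u.\tag{2}$$

As in Reference [2], the preconditioner is $K$ projected onto $\mathbf u^\perp$. Applying it means multiplying by $K^{-1}-\mathbf y\mathbf y^{\rm T}/(\mathbf u,\mathbf y)$, where $\mathbf y=K^{-1}\mathbf u$.

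**Algorithm 2.1 (Simplified JD).** For $m=0,1,\dots$:

- Choose $k=k_m\ge1$.
- Compute $\mathbf t_k$ by $k$ preconditioned CG iterations on (2), starting from zero.
- Replace $\mathbf u$ by $(\mathbf u+\mathbf t_k)/\|\mathbf u+\mathbf t_k\|$.

Neither the inner nor the outer iteration continues past an exact solution. A *stopping strategy* is any choice of the $k_m$, even one made with full knowledge of the problem. The cost is $N=\sum k_m$. Until Section 6 we take $\eta=\theta$.

Assume $0<\delta<1/2$. Lemma 3.1 of Reference [2] states that $(\mathbf z,A\mathbf z)\ge(\lambda_1+\lambda_2-\theta)\|\mathbf z\|^2$ for $\mathbf z\perp\mathbf u$. For such $\mathbf z$ it follows that

$$\|\mathbf z\|_*^2:=(\mathbf z,(A-\theta I)\mathbf z)\ge(1-2\delta)\max\{(\lambda_2-\lambda_1)\|\mathbf z\|^2,\ \gamma(\mathbf z,A\mathbf z)\}.\tag{3}$$

Let $\hat{\mathbf t}$ solve (2), and put

$$\mathbf e=\hat{\mathbf t}-\mathbf t_k,\qquad \vartheta=\|\mathbf e\|_*/\|\hat{\mathbf t}\|_*,\qquad\beta=(\mathbf r,\hat{\mathbf t})=-\|\hat{\mathbf t}\|_*^2 .$$

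Then $(A-\theta I)(\mathbf u+\hat{\mathbf t})=\beta\mathbf u$.

**Lemma 2.1.** *One has*

$$\theta-\lambda_1\le|\beta|\le\frac{\theta-\lambda_1}{1-2\delta},\qquad\|\mathbf t_k\|^2\le\frac{\delta}{(1-2\delta)^2}.\tag{4}$$

*With $f=(1-\vartheta^2)\delta$, the next value $\delta'$ of $\delta$ satisfies*

$$\delta'\le\delta-\frac{f}{1+f/(1-2\delta)}\le\vartheta^2\delta+\frac{\delta^2}{1-2\delta}.\tag{5}$$

*Proof.* Since $1/\beta=(\mathbf u,(A-\theta I)^{-1}\mathbf u)$,

$$-\frac1\delta\le\frac{\lambda_2-\lambda_1}{\beta}\le-\frac{1-\delta}{\delta}+\frac{\delta}{1-\delta}\le-\frac{1-2\delta}\delta .$$

Galerkin orthogonality gives $\|\mathbf t_k\|_*^2=-(\mathbf r,\mathbf t_k)=(1-\vartheta^2)|\beta|$. Together with (3), this proves (4). It also shows that $\theta$ decreases by $\|\mathbf t_k\|_*^2/(1+\|\mathbf t_k\|^2)$. By (3), $\delta$ then decreases by at least $x/(1+x/(1-2\delta))$, where $x=\|\mathbf t_k\|_*^2/(\lambda_2-\lambda_1)\ge f$. This expression increases with $x$. ■

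We finally define

$$G\mathbf v=K^{-1}(A-\theta I)\mathbf v-\ell(\mathbf v)\mathbf y,\qquad \ell(\mathbf v)=\frac{\mathbf y^{\rm T}(A-\theta I)\mathbf v}{(\mathbf u,\mathbf y)}.\tag{6}$$

On $\mathbf u^\perp$, $G$ is the preconditioned matrix of (2), and it is self-adjoint for the inner product of $\|\cdot\|_*$. Thus $\mathbf e=p(G)\hat{\mathbf t}$, where the CG residual polynomial $p$ has degree $k$ and its zeros are Ritz values of $G|_{\mathbf u^\perp}$. Because $G(\mathbf u+\hat{\mathbf t})=0$,

$$\mathbf u+\mathbf t_k=p(G)\mathbf u.\tag{7}$$

## 3. SPECTRUM OF THE CORRECTION EQUATION

**Lemma 3.1.** *Let $(A,K)\in\mathcal P(S,\gamma)$, $\delta<1/2$ and $\gamma'=(1-2\delta)\gamma$. The eigenvalues of $G|_{\mathbf u^\perp}$ lie in $\bigcup_j[\gamma'\sigma_j,\sigma_j]$, except for at most one in each interval $(\sigma_j,\sigma_{j+1})$.*

*Proof.* By interlacing, the pencil $(A,K)$ restricted to $\mathbf u^\perp$ has its eigenvalues in $S$, except for at most one in each $(\sigma_j,\sigma_{j+1})$. By (3) and the Courant–Fischer theorem, the shift multiplies each ordered eigenvalue by a factor in $[\gamma',1]$. An exceptional eigenvalue either stays in its interval or enters $[\gamma'\sigma_j,\sigma_j]$. ■

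In particular, the standard CG estimate gives

$$\vartheta\le1/\cosh\big(k\,\omega(\gamma'/\kappa)\big).\tag{8}$$

By (5), $\delta$ therefore decreases at each outer step by a factor less than one that depends only on $\kappa$, $\gamma$ and $\delta_0<1/2$.

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $\delta_0\in(0,1/2)$. There are $k$ and $C_0$, depending only on $S,\gamma,\alpha,\delta_0$, with the following property. For every pair in $\mathcal P(S,\gamma)$, every initial vector with $\delta=\delta_0$ and every $\varepsilon\in(0,1)$, Algorithm 2.1 with $k_m=k$ reduces the error by $\varepsilon$ at cost*

$$N\le(1+\alpha)\,g^{-1}\ln(1/\varepsilon)+C_0 .$$

*Proof.* Choose a residual polynomial $q$ of degree at most $l$ with $\max_E|q|<e^{-lg/(1+\alpha/2)}$. The same inequality holds on the intervals of Lemma 3.1 when $\delta$ is small.

Multiply $q^j$ by the factors $1-s/\zeta$ for the exceptional eigenvalues $\zeta$. Each such factor has modulus at most $\kappa$ on $[0,\kappa]$. With $k=jl+d-1$, we obtain

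$$\vartheta\le\vartheta_0:=\kappa^{d-1}e^{-jlg/(1+\alpha/2)}.$$

Fix $j$ so large that $2\vartheta_0\le e^{-kg/(1+\alpha)}$. By (5), $\delta'\le4\vartheta_0^2\delta$ once $\delta$ is below a fixed threshold. That threshold is reached in a bounded number of outer steps. ■

## 4. CONVERGENCE WITH ARBITRARY STOPPING STRATEGIES

Our example has order $n=d\nu+1$. Each coordinate $i$ carries two labels $(\sigma,\xi)$. Coordinate $0$ has the labels $(1,1)$. The other coordinates form $d$ groups, and those of group $j$ have the labels

$$\big(\sigma_j,\ (1-\gamma)l/\nu\big),\qquad l=1,\dots,\nu .$$

We call these values of $\xi$ the *nodes*, and we set

$$A=\operatorname{diag}(1/\xi),\qquad K^{-1}=\operatorname{diag}(\sigma\xi).\tag{9}$$

Then $\lambda_1=1$, $\lambda_2=1/(1-\gamma)$ and $(A,K)\in\mathcal P(S,\gamma)$.

The *weights* $w_i=(1/\xi_i-1)u_i^2$ of a unit vector add up to $\theta-1$. We call the vector $(\chi,f)$-*spread* if, in each group, all but at most $f\nu$ coordinates satisfy $w_i\ge\chi(\theta-1)/\nu$. Coordinates that satisfy this inequality are called *good*. For each $\delta_0\in(0,1/2)$ there is a vector with $\delta=\delta_0$ and equal weights $w_i$, $i\ne0$. It is $(1/d,0)$-spread.

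Given $\alpha\in(0,1)$, put

$$Z=\frac{2\kappa}{\alpha\gamma(1-\gamma)}\ge8,\qquad b=Z^{-4}.$$

Since $g\ge2\sqrt{\gamma/\kappa}$, we have $\alpha g\ge4/Z$. The letter $C$, without a subscript, denotes positive quantities bounded by $Z^c$ for an absolute constant $c$.

The first lemma shows that an outer step acts on each group as a polynomial in $\xi$. It also compares this polynomial with $p$ away from the real axis, with constants independent of $k$ and $\nu$.

**Lemma 4.1.** *Consider an outer step for the pair (9), with $0<\delta<1/2$. For each $\sigma\in S$ there is a real polynomial $P$ of degree $k$ such that $(\mathbf u+\mathbf t_k)_i=P(\xi_i)u_i$ on the group labelled $\sigma$. Its leading coefficient has modulus at least $\kappa^{-k}$.*

*Suppose also that $\delta\le1/4$, $|\xi|\le2$ and $|\operatorname{Im}\xi|\ge b$. Put $s=\sigma(1-\theta\xi)$ and $\rho=\beta\sigma\xi/s$. Then*

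$$|\rho|\le C\delta,\qquad|P(\xi)-p(s)-\rho|\le C\delta\,|p(s)|,\qquad\vartheta\le C|p(s)|.\tag{10}$$

*Proof.* Write $p[s,x]=(p(s)-p(x))/(s-x)$, so that $p(G)=p(s)I+(G-sI)p[s,G]$. When $s=\sigma(1-\theta\xi_i)$, coordinate $i$ of $(G-sI)\mathbf v$ equals $-\sigma\xi_iu_i\ell(\mathbf v)$, by (6). Hence (7) gives

$$P(\xi)=p(s)-\sigma\xi\,\ell(p[s,G]\mathbf u).$$

If $p_k$ is the leading coefficient of $p$, then that of $P$ is

$$p_k(-\sigma\theta)^k\Big(1+\frac{\ell(\mathbf u)}\theta\Big)=p_k(-\sigma\theta)^k\frac{(\mathbf y,A\mathbf u)}{\theta\,(\mathbf y,\mathbf u)}.$$

Here $|p_k|\ge\kappa^{-k}$, $\sigma,\theta\ge1$ and $(\mathbf y,A\mathbf u)\ge(\mathbf y,\mathbf u)$. This proves the first part.

Now let $R=(sI-G)^{-1}$ on the complexification of $\mathbf u^\perp$. Splitting $\mathbf u=(\mathbf u+\hat{\mathbf t})-\hat{\mathbf t}$ and using $\ell(\mathbf u+\hat{\mathbf t})=\beta$, we find

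$$P(\xi)-p(s)-\rho=-\rho\,p(s)+\sigma\xi\,\ell\big(p(s)R\hat{\mathbf t}-R\mathbf e\big).\tag{11}$$

Since $|\operatorname{Im}s|\ge b$, we have $\|R\|_*\le C$. By (4), $|\rho|\le C\delta$ and $\|\hat{\mathbf t}\|_*\le C\sqrt\delta$. Moreover, $\|(A-\theta I)\mathbf y\|^2\le(\theta-1)^2+\kappa^2\delta$ and $(\mathbf u,\mathbf y)\ge1/2$. With (3), this gives $|\ell(\mathbf v)|\le C\sqrt\delta\,\|\mathbf v\|_*$ on $\mathbf u^\perp$.

It remains to bound $R\mathbf e$. Let $\mu$ be the spectral measure of $\hat{\mathbf t}$ for $G$, in the inner product of $\|\cdot\|_*$. It is supported in $[\gamma/2,\kappa]$. The error $\mathbf e$ is orthogonal to $G\hat{\mathbf t},\dots,G^k\hat{\mathbf t}$, so $\int x\,p(x)\,p[s,x]\,d\mu=0$. That is,

$$\int\frac{x\,p(x)^2}{s-x}\,d\mu=p(s)\int\frac{x\,p(x)}{s-x}\,d\mu .$$

Put $J=\int x\,p(x)^2|s-x|^{-2}d\mu$. The imaginary part of the left side has modulus $|\operatorname{Im}s|\,J$. By the Cauchy–Schwarz inequality, the right side has modulus at most $|p(s)|\sqrt{\kappa J}\,\|\hat{\mathbf t}\|_*$. Therefore

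$$\|R\mathbf e\|_*\le\sqrt{2J/\gamma}\le C|p(s)|\,\|\hat{\mathbf t}\|_* .$$

Inserting this in (11) proves the second bound in (10). The third follows from $\|\mathbf e\|_*\le(|s|+\kappa)\|R\mathbf e\|_*$. ■

To return from complex points to the nodes, we use two classical inequalities [14]. Let $\Pi$ be a real polynomial of degree at most $N$, and let $\|\Pi\|$ be its maximum modulus on $[0,a]$.

- *Bernstein:* $|\Pi(z)|\le\|\Pi\|\exp\big(N\operatorname{arccosh}((|z|+|z-a|)/a)\big)$ for complex $z$.
- *Remez:* if $|\Pi|\le1$ on $[0,a]$ outside a set of measure at most $xa$, with $x<1$, then $\|\Pi\|\le T_N\big(\frac{1+x}{1-x}\big)\le e^{N\omega(x)}$.

**Lemma 4.2.** *Let $\Pi$ be real of degree at most $N$, with $1\le N\le b\nu$. Let $\mathcal G$ contain all but at most $b\nu$ of the nodes. If $z$ is within distance $2b$ of $[0,1-\gamma]$, then*

$$\frac1\nu\sum_{\xi\in\mathcal G}\Pi(\xi)^2\ge b\,e^{-4N/Z}|\Pi(z)|^2 .$$

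*Proof.* Let $h$ be the $\lceil b\nu\rceil$-th largest value of $|\Pi|$ on $\mathcal G$. The subset of $[0,1-\gamma]$ where $|\Pi|>h$ consists of at most $N+1$ intervals and contains at most $2b\nu$ nodes. Its relative measure is thus at most $(2b\nu+N+1)/\nu\le4b$.

Remez's inequality gives $\|\Pi\|\le he^{N\omega(4b)}\le he^{N/Z}$. Bernstein's inequality gives $|\Pi(z)|\le\|\Pi\|e^{N/Z}$, because $\operatorname{arccosh}(1+4bZ)\le\sqrt{8bZ}\le1/Z$. Finally, at least $b\nu$ terms of the sum are at least $h^2$. ■

**Theorem 4.1.** *There is an absolute constant $c_0$ such that the following holds. Apply Algorithm 2.1 to the pair (9), from a $(\chi,b)$-spread vector with $0<\delta_0\le Z^{-c_0/\alpha}$. For any stopping strategy, if $M\ge1$ outer steps have total cost $N\le b\nu$, then*

$$(\delta_M/\delta_0)^{1-\alpha}\ge b\chi\,e^{-2(1+\alpha)gN}.\tag{12}$$

*Proof.* Quantities of outer step $m$ carry the index $m$. We take $c_0$ large enough for the finitely many smallness conditions below. Recall that the $\delta_m$ decrease.

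By (1), there are $\sigma\in S$ and $\xi^*\in[0,1-\gamma]$ such that $s^*=\sigma(1-\xi^*)$ satisfies $\prod_m|p_m(s^*)|\ge e^{-gN}$. We work in the group labelled $\sigma$. For $h\in[b^2,4b^2]$, put

$$\xi=\xi^*-\mathrm i\sqrt h,\qquad s_m=\sigma(1-\theta_m\xi).$$

Then $|s^*-\operatorname{Re}s_m|\le\sigma(\theta_m-1)$ and $\operatorname{Im}s_m\ge\sigma b$. For every real $\zeta$ it follows that

$$|s^*-\zeta|\le\big(1+(\theta_m-1)/b\big)|s_m-\zeta|\le e^b|s_m-\zeta|.$$

The zeros of the $p_m$ are real, so

$$\prod_m|p_m(s_m)|\ge e^{-(g+b)N}.\tag{13}$$

Call step $m$ *ordinary* if $|p_m(s_m)|\ge\delta_m^{1/2}$ for all $h$. For such a step, (10) gives

$$|P_m(\xi)|\ge(1-C\delta_m^{1/2})|p_m(s_m)|\ge e^{-b}|p_m(s_m)|.\tag{14}$$

Call the other steps *exceptional*. For them, (10) and (5) give

$$\delta_{m+1}\le C\delta_m^2\le\delta_m^{3/2}.\tag{15}$$

In an exceptional step $\rho_m$ might cancel $p_m(s_m)$. We show that one value of $h$ avoids this for all such steps at once. Put $x_m=\delta_m^{\alpha/4}$, and let $X_m$ be the compact set of $h$ for which

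$$\big||\rho_m|-|p_m(s_m)|\big|\le2x_m|p_m(s_m)|.$$

For $h\notin X_m$, (10) gives

$$|P_m(\xi)|\ge(2x_m-C\delta_m)|p_m(s_m)|\ge x_m|p_m(s_m)|.\tag{16}$$

To bound the measure of $X_m$, consider

$$\Phi(h)=|s_mp_m(s_m)|^2,\qquad L(h)=|s_m\rho_m|^2=\beta_m^2\sigma^2(\xi^{*2}+h).$$

The function $L$ is affine, and $|L/\Phi-1|\le5x_m$ on $X_m$. The function $\Phi$ is a positive constant times a product of $k_m+1\ge2$ factors $h+c$ with $0\le c\le C$. Write $\Phi=\Phi_0\Phi_1$, where $\Phi_0$ is the product of two such factors. Both $\Phi_0$ and $\Phi_1$ are positive, non-decreasing and convex.

Take $h_1<h_2<h_3$ in $X_m$, and put $V=(h_2-h_1)(h_3-h_2)$. Let $\langle\cdot\rangle$ be the weighted average over $h_1,h_3$ for which $\langle h\rangle=h_2$. Monotonicity and convexity give

$$\langle\Phi\rangle\ge\langle\Phi_0\rangle\langle\Phi_1\rangle\ge(\Phi_0(h_2)+V)\,\Phi_1(h_2).$$

On the other hand,

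$$(1-5x_m)\langle\Phi\rangle\le\langle L\rangle=L(h_2)\le(1+5x_m)\Phi(h_2).$$

Hence $V\le Cx_m$. Every point of $X_m$ is therefore within $\sqrt{Cx_m}$ of $\min X_m$ or of $\max X_m$, and $X_m$ has measure at most $C\delta_m^{\alpha/8}$. By (15), these measures sum over the exceptional steps to at most $C\delta_0^{\alpha/8}<3b^2$. Some $h$ thus lies in none of these sets.

Fix this $h$ and put $\Pi=\prod_mP_m$. From (13), (14) and (16),

$$|\Pi(\xi)|\ge e^{-(g+2b)N}\prod_{\rm exceptional}x_m .$$

During the run, the weight at the node $\xi_i$ is multiplied by $\Pi(\xi_i)^2$ and divided by the squared normalization factors. By (4), the product of the latter is at most $\prod_m(1+4\delta_m)\le e^{bN}$. We sum over the good coordinates and apply Lemma 4.2 to obtain

$$\frac{\delta_M}{\delta_0}\ge b\chi\,e^{-(2g+5b+4/Z)N}\prod_{\rm exceptional}x_m^2 .$$

In particular $\delta_M>0$ when $\chi>0$. By (15), $x_m^2\ge(\delta_{m+1}/\delta_m)^\alpha$, so the last product is at least $(\delta_M/\delta_0)^\alpha$. Since $5b+4/Z\le2\alpha g$, (12) follows. ■

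### 4.1. Arbitrary initial accuracy

The restriction on $\delta_0$ can be removed, at the price of a constant that we do not make explicit.

**Lemma 4.3.** *Fix $S,\gamma$, numbers $0<\delta^*\le\delta_0<1/2$, and $\chi,f'>0$. There are $\chi'>0$ and $\nu_0$ with the following property. If $\nu\ge\nu_0$, $f+f'\le1/2$ and $\mathbf u$ is $(\chi,f)$-spread with $\delta\in[\delta^*,\delta_0]$, then for every $k$ the next iterate is $(\chi',f+f')$-spread and $\delta'\ge\chi'\delta/2$.*

*Proof.* All constants here depend only on the fixed data. We have $\delta'\le\delta$, and $\|\mathbf u+\mathbf t_k\|$ is bounded by (4). It therefore suffices to bound $|P(\xi_i)|$ below by a positive constant at all but $f'\nu$ of the good coordinates of each group.

First let $k$ be large. We have $(\mathbf u+\hat{\mathbf t})_i=\beta u_i/(1/\xi_i-\theta)$, which has modulus at least $(\theta-1)\xi_i|u_i|$. Apart from at most $f'\nu/2$ nodes, this is at least $c_1|u_i|$ with $c_1>0$.

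By (3) and (4), $\sum_i(1/\xi_i-1)e_i^2\le c_2\vartheta^2(\theta-1)$. Hence at most $4c_2\vartheta^2\nu/(c_1^2\chi)$ good coordinates have $|e_i|\ge c_1|u_i|/2$. By (8), this number is at most $f'\nu/2$ once $k$ exceeds a constant $k_1$. At the remaining good coordinates, $|P(\xi_i)|\ge c_1/2$.

Now let $k\le k_1$, and put $a=(1-\gamma)f'/(4k_1)$. At most $f'\nu/2+k_1$ nodes lie within distance $a$ of a zero of $P$, and this is at most $f'\nu$ for large $\nu$. At the other nodes, Lemma 4.1 gives $|P|\ge(a/\kappa)^{k_1}$. ■

**Theorem 4.2.** *Let $\alpha\in(0,1)$ and $\delta_0\in(0,1/2)$. There is $C_0=C_0(S,\gamma,\alpha,\delta_0)$ such that the following holds for every $\varepsilon\in(0,1)$ and all sufficiently large $\nu$. On the pair (9), from an initial vector with equal weights and $\delta=\delta_0$, Algorithm 2.1 with any stopping strategy needs*

$$N\ge(1-\alpha)\,g^{-1}\ln(1/\varepsilon)-C_0$$

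*inner iterations to reduce the error by $\varepsilon$.*

*Proof.* Use Theorem 4.1 with $\alpha/2$ in place of $\alpha$. Let $b$ be its parameter, and let $\delta^*$ be the smaller of its threshold and $\delta_0$. If $\varepsilon^2\delta_0>\delta^*$, the claim is trivial for large $C_0$.

Otherwise the run reaches $\delta\le\delta^*$. By (5) and (8), it does so within $m_0\ge1$ outer steps, where $m_0$ is independent of $\nu$ and of the strategy. Apply Lemma 4.3 to these steps with $f'=b/m_0$. The first iterate with $\delta\le\delta^*$ is then $(\chi,b)$-spread, and both $\chi$ and its $\delta$ are bounded below by positive constants.

Take $\nu\ge\ln(1/\varepsilon)/(bg)$. If the remaining cost exceeds $b\nu$, we are done. If not, (12) applies, and the claim follows from $(1-\alpha/2)/(1+\alpha/2)\ge1-\alpha$. ■

Theorems 3.1 and 4.2 together show that $g$ is the exact worst-case rate.

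### 4.2. Subspace acceleration

Consider now the following process, with $V_0=\operatorname{span}\{\mathbf u^{(0)}\}$. At step $m$, keep any subspace $V_m'\subset V_m$ containing $\mathbf u^{(m)}$, and put $V_{m+1}=V_m'+\operatorname{span}\{\mathbf t\}$. Here $\mathbf t$ is either the vector $\mathbf t_{k_m}$ of Algorithm 2.1, or $K^{-1}\mathbf r$ at cost $k_m=1$. The next iterate minimizes the Rayleigh quotient on $V_{m+1}$.

This covers complete JD with $\eta=\theta$, with or without restarts. It also covers generalized Davidson with the fixed preconditioner $K$, and single-vector LOBPCG [5].

**Theorem 4.3.** *Consider the pair (9), and let $1\le N\le b\nu$. If the initial vector has equal weights and $\delta_0>0$ is small enough, then every such process of cost at most $N$ satisfies*

$$\delta_M/\delta_0\ge(b/d)\,e^{-2(1+\alpha)gN}.$$

*Proof.* Let $H$ be the restriction of $A-I$ to $\mathbf u_1^\perp$, and put $B=K^{-1}H=\operatorname{diag}(\sigma(1-\xi))$. Suppose that the bound fails for a sequence of runs with $\delta_0\to0$. We pass to subsequences freely. In particular, we may assume that all discrete choices are the same, and that $\mathbf u^{(0)}$ is proportional to $\mathbf u_1+a\mathbf x_0$ with $\mathbf x_0\perp\mathbf u_1$ fixed and $a\to0$. Let $D=\operatorname{diag}(1,a^{-1}I)$ and $N_m=\sum_{j<m}k_j$.

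We claim that $DV_m$ tends to a subspace

$$W_m\subset\operatorname{span}\{\mathbf u_1+\mathbf x_0,\ B\mathbf x_0,\dots,B^{N_m}\mathbf x_0\},$$

and that $\pm D\mathbf u^{(m)}\to\mathbf u_1+\mathbf x_m$, where $\mathbf x_m\in\mathbf u_1^\perp$ is $H$-orthogonal to $W_m\cap\mathbf u_1^\perp$. This is clear for $m=0$.

Assume it for $m$. Then $\mathbf x_m=q_m(B)\mathbf x_0$ for a residual polynomial $q_m$ of degree at most $N_m$. So $\mathbf x_m$ has non-zero components for at least $\nu-N_m>k_m$ distinct eigenvalues of $B$. Preconditioned CG for $H\mathbf z=-H\mathbf x_m$ therefore does not terminate within $k_m$ iterations.

Since $\mathbf r/a\to H\mathbf x_m$, continuity gives $D\mathbf t\to\mathbf z$, where $\mathbf z$ is either the $k_m$-th iterate of that CG process or $B\mathbf x_m$. In both cases $(\mathbf z,H\mathbf x_m)\ne0$, so $\mathbf z\notin W_m$. Hence $DV_{m+1}$ tends to $W_{m+1}=\lim DV_m'+\operatorname{span}\{\mathbf z\}$, which satisfies the required inclusion.

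For a vector proportional to $\mathbf u_1+a\mathbf x$, we have $(\theta-1)/a^2=(\mathbf x,H\mathbf x)/(1+a^2\|\mathbf x\|^2)$. For the next iterate $\mathbf x$ is bounded, because $\delta_{m+1}\le\delta_0=O(a^2)$. Its limit therefore minimizes $(\mathbf x,H\mathbf x)$ subject to $\mathbf u_1+\mathbf x\in W_{m+1}$. This proves the claim.

It follows that $\delta_M/\delta_0$ tends to the mean of $q_M(\sigma(1-\xi))^2$ over the $d\nu$ coordinates. By (1) and Lemma 4.2, this mean is at least $(b/d)e^{-(2g+4/Z)N}$. Since $4/Z<2\alpha g$, we have a contradiction. ■

Unlike in Theorem 4.1, the admissible $\delta_0$ here may depend on $N$ and $\nu$. We make no claim about subspace acceleration from more distant initial vectors.

## 5. SIZE OF THE OVERHEAD

By the preceding sections, $1/g$ is the worst-case cost of gaining a factor $e$. For $d\ge2$ and $\kappa>1$, let $W$ be the supremum of $1/g$ over the sets $S$ of $d$ points with extremes $1$ and $\kappa$. The upper bound in (ii) below uses Axelsson's product of Chebyshev polynomials [11, 12]. The lower bound shows that this construction is asymptotically sharp.

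**Theorem 5.1.** *Put $q=\kappa^{1/(d-1)}$.*

*(i) One has $W\le1/\omega(\gamma/\kappa)$, with equality if $\kappa\le\gamma^{1-d}$.*

*(ii) Suppose that $D=\omega^{-1}\ln(\gamma q)-1$ is positive, and put $c=1+D/(\gamma q)$. Then*

$$\frac{D^{d-1}}{\omega c^d}\le W\le\frac1\omega\Big(2+\frac{\ln(q/\gamma)}\omega\Big)^{d-1}.$$

*In particular, for fixed $d$ and $\gamma$,*

$$W\sim\frac1{\omega^d}\Big(\frac{\ln\kappa}{d-1}\Big)^{d-1}\qquad(\kappa\to\infty).\tag{17}$$

*Proof.* We always have $E\subset[\gamma,\kappa]$. Equality holds for $\sigma_j=q^{j-1}$ when $q\le1/\gamma$. This proves (i).

For the upper bound in (ii), define $x_j$ by

$$\omega x_j=1+\sum_{i<j}x_i\ln\frac{\sigma_j}{\gamma\sigma_i}.$$

Multiply the Chebyshev residual polynomials of the intervals $[\gamma\sigma_j,\sigma_j]$, with degrees $n_j=\lceil lx_j\rceil$. On interval $j$, factor $j$ is bounded by $2e^{-n_j\omega}$. A factor $i>j$ is bounded by $1$, and a factor $i<j$ by $(\sigma_j/(\gamma\sigma_i))^{n_i}$. The product is thus $O(e^{-l})$ on $E$ as $l\to\infty$.

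Hence $1/g\le X_d$, where $X_j=x_1+\dots+x_j$. With $L_j=\ln(\sigma_{j+1}/(\gamma\sigma_j))$, we have $\omega x_{j+1}\le\omega x_j+X_jL_j$, so $X_{j+1}\le X_j(2+L_j/\omega)$. The arithmetic–geometric mean inequality gives the bound.

For the lower bound, take $\sigma_j=q^{j-1}$. Let $\mu$ be the distribution of $s\in[\gamma,1]$ for which $1/s$ has the arcsine distribution on $[1,1/\gamma]$. The standard formula for the arcsine potential gives, for $y\ge0$,

$$\varphi(y):=\int\ln|1-ys|\,d\mu=\operatorname{arccosh}\max\Big\{1,\frac{|2\gamma y-1-\gamma|}{1-\gamma}\Big\}-\omega .$$

On $[0,1]$ this function is concave, with end values $0$ and $-\omega$. For $y\ge1/\gamma$ the argument of the arccosh is at least $\gamma y$. Therefore

$$\varphi(y)\ge\ln^+(\gamma y)-\omega\min\{1,y\}.$$

Put $\Lambda=D/c$. Let $\Psi(y)=c\omega\min\{1,y\}$ for $y<q$, and $\Psi(y)=0$ for $y\ge q$. We claim that

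$$\varphi(y)-\Lambda\Psi(y/q)\ge-\Psi(y).\tag{18}$$

There are three cases.

- For $y\le1$, the left side is at least $-\omega y(1+D/q)\ge-c\omega y$.
- For $1\le y<q$, it is at least $\ln^+(\gamma y)-\omega-D\omega y/q$. This expression decreases to $-c\omega$ on $[1,1/\gamma]$, is concave on $[1/\gamma,q]$, and vanishes at $q$.
- For $y\ge q$, it is at least $\ln(\gamma q)-\omega-D\omega=0$.

Summing (18) telescopically gives $\sum_j\Lambda^{d-j}\varphi(\sigma_jy)\ge-c\omega$ for all $y>0$. Now let $p$ be a residual polynomial of degree at most $N$. For each zero $\zeta$ and each $s>0$, we have $|1-s/\zeta|\ge|1-s/|\zeta||$. Consequently

$$\sum_j\Lambda^{d-j}\int\ln|p(\sigma_js)|\,d\mu\ge-c\omega N .$$

Since $\sum_j\Lambda^{d-j}\ge\Lambda^{d-1}$, we obtain $\ln\max_E|p|\ge-c\omega N/\Lambda^{d-1}$. Thus $g\le\omega c^d/D^{d-1}$.

Finally, $c\to1$ as $\kappa\to\infty$, which gives (17). ■

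Part (i) shows that the condition number estimate can be attained by JD even when the linear system is solved in about $\ln\kappa/\ln(1/\gamma)$ iterations. For $\sigma_j=\gamma^{1-j}$,

$$1/g=1/\omega(\gamma^d)\sim\tfrac12\gamma^{-d/2}\qquad(d\to\infty).$$

Formula (17) shows that the cost per digit cannot be bounded in terms of $d$ and $\gamma$ alone, even for $d=2$.

The exponential loss does not require exponentially many digits. Take $\gamma=\alpha=1/2$ and $\sigma_j=2^{j-1}$, so that $Z=2^{d+3}$ and $g\le3\cdot2^{-d/2}$. Start from equal weights with $\delta_0=Z^{-2c_0}$. Let $\varepsilon\le(b/d)^2$ and $b\nu\ge2^{d/2}\ln(1/\varepsilon)$. Theorem 4.1 then shows that every stopping strategy needs

$$N\ge\tfrac1{18}\,2^{d/2}\ln(1/\varepsilon).$$

Here $\delta_0$ and $\varepsilon$ can both be $2^{-O(d)}$, the second eigenvalue is twice the first, and every linear system with $A$ takes at most $d$ iterations.

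## 6. COMPARISON WITH OTHER EIGENSOLVERS

We finally ask how much of the overhead belongs to the problem itself. Part (i) below is the classical Lanczos estimate. Part (ii) applies the resisting oracle technique of Nemirovsky and Yudin [15] to a chain of linear systems.

**Theorem 6.1.** *Let $d\ge2$.*

*(i) Let $(A,K)\in\mathcal P(S,\gamma)$ and $\delta_0<1/2$. Unrestarted complete JD with $\eta=0$ and exact inner solutions gives $\delta_m\le8e^{-2m\omega}\delta_0$, with at most $2d-1$ inner iterations per outer step. If $S$ is known, the same iterate can be computed with $m(d-1)+1$ products by $A$ and $md$ products by $K^{-1}$.*

*(ii) There is $c_\gamma>0$ such that, for every $N$, some set $S$ of $d$ points has the following property. Consider any deterministic algorithm that is given $S$, $\gamma$ and an initial vector, and that accesses the matrices through at most $N$ products by $A$ and at most $N'$ products by $K^{-1}$, where $N'$ is any fixed number. For some pair in $\mathcal P(S,\gamma)$ and some initial vector with $\delta_0<1/2$, its output satisfies*

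$$\delta\ge c_\gamma\,e^{-2\omega N/(d-1)}.$$

*Proof.* (i) By the interlacing argument of Lemma 3.1, the preconditioned matrix of (2) has at most $2d-1$ distinct eigenvalues when $\eta=0$. The vector $\mathbf u+\hat{\mathbf t}$ is a multiple of $A^{-1}\mathbf u$. Unless $\mathbf r=0$, it enlarges the search space, since $\mathbf r$ is orthogonal to that space and $(\mathbf r,\hat{\mathbf t})<0$.

The search spaces are thus the Krylov spaces of $A^{-1}$. The trial vector $T_m(2\lambda_2A^{-1}-I)\mathbf u^{(0)}$ gives

$$\delta_m\le\frac{\delta_0}{(1-\delta_0)\cosh^2m\omega}\le8e^{-2m\omega}\delta_0 .$$

If $S$ is known, then $A^{-1}=\pi(K^{-1}A)K^{-1}$, where $\pi$ has degree at most $d-1$ and interpolates $1/s$ on $S$. The Rayleigh–Ritz step needs only the further product $A\mathbf u^{(0)}$.

(ii) Put $m=m_0+\lfloor N/(d-1)\rfloor+2$, where $m_0=m_0(\gamma)$ is chosen below. Use the coordinate vectors $\mathbf e_{i,j}$, $1\le i\le m$, $1\le j\le d$, in lexicographic order. Let $L$ be the Laplacian of a path with $d$ vertices, and put $\mathbf f_i=\mathbf e_{i,d}+\mathbf e_{i+1,1}$. Define

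$$F=d\Big[(1+e^\omega)\mathbf e_{1,1}\mathbf e_{1,1}^{\rm T}+\sum_{i<m}\mathbf f_i\mathbf f_i^{\rm T}+(1+e^{-\omega})\mathbf e_{m,d}\mathbf e_{m,d}^{\rm T}\Big]$$

and, for a large parameter $a$,

$$J=I+a\operatorname{diag}(L,\dots,L),\qquad K^{-1}=F+a^{-1}I,\qquad A=K^{1/2}JK^{1/2}.$$

Then $K^{-1}A$ is similar to $J$. Its spectrum $S$ has $d$ points, the smallest being $1$.

Group the coordinates into *sites*, numbered consecutively from $0$. Each pair $\{\mathbf e_{i,d},\mathbf e_{i+1,1}\}$ forms one site, which has number $i(d-1)$. Every other coordinate is a site by itself. With respect to the sites, $K$ is block diagonal and $A$ is block tridiagonal.

Let $Q$ have the columns $d^{-1/2}\sum_j\mathbf e_{i,j}$. As $a\to\infty$, $A^{-1}\to F^{1/2}QQ^{\rm T}F^{1/2}$. The non-zero eigenvalues of this limit are those of $Q^{\rm T}FQ$. That matrix is tridiagonal, with off-diagonal entries $1$ and diagonal $(2+e^\omega,2,\dots,2,2+e^{-\omega})$.

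It has the eigenvector $z_i=e^{-i\omega}$, with eigenvalue $2+2\cosh\omega=4/(1-\gamma)$. Its other eigenvalues are $2+2\cos(l\pi/m)<4$, for $1\le l<m$. Indeed, it equals $(2+2\cosh\omega)I-YY^{\rm T}$, where column $i<m$ of $Y$ has the entries $e^{-\omega/2}$ and $-e^{\omega/2}$ in rows $i$ and $i+1$, and $Y^{\rm T}Y$ is tridiagonal Toeplitz.

The limiting eigenvector is $F^{1/2}Q\mathbf z$, with squared norm $(2+2\cosh\omega)\|\mathbf z\|^2$. Site $0$ contributes $(1+e^\omega)z_1^2$, and site $i(d-1)$ contributes $(z_i+z_{i+1})^2$ for $1\le i<m$. Since $\|\mathbf z\|^2\le1/(e^{2\omega}-1)$, their shares are at least $1-e^{-\omega}$ and $2e^{-2i\omega}\sinh\omega$, respectively. Fix $a$ so large that the gap is at least $\gamma$ and that $\mathbf u_1$ retains half of each of these shares.

Take the initial vector proportional to $A^{-m_0}\mathbf e_{1,1}$. It is supported on the sites up to $m_0(d-1)$, and

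$$\delta_0\le\frac{2(1-\gamma)^{2m_0-1}}{\gamma(1-e^{-\omega})}.$$

We choose $m_0$ to make this less than $1/2$.

We present to the algorithm the pair

$$UAU^{\rm T}+\lambda_2(I-UU^{\rm T}),\qquad UKU^{\rm T}+\lambda_2(I-UU^{\rm T}),$$

where $U$ has orthonormal columns and $md+N+N'+1$ rows. This pair belongs to $\mathcal P(S,\gamma)$.

At first we fix only the columns of $U$ for the sites up to $m_0(d-1)$, which determine the initial vector. Every later column is chosen orthogonal to all vectors queried so far. A product by the inverse preconditioner then involves only columns already fixed, whereas a product by the matrix requires fixing one more site. At the end, we choose the remaining columns orthogonal to the output as well. All answers are consistent with the final $U$.

At most $N$ sites are added during the run, so the output is orthogonal to site $(m-1)(d-1)$. Hence $\delta\ge e^{-2(m-1)\omega}\sinh\omega$, which proves the claim. ■

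When only $d$ and $\gamma$ are prescribed, the unavoidable overhead is therefore $\omega^{-1}\ln(1/\varepsilon)+O(1)$ linear system solutions. Complete JD with a fixed target attains it up to a small factor, whereas simplified JD with Rayleigh quotient shifts can exceed it exponentially.

Table I evaluates the two rates. Its entries come from the formulas above and are not experimental.

**Table I.** Worst-case asymptotic number of inner iterations per decimal digit, for $\sigma_j=\gamma^{1-j}$. A whole linear system takes at most $d$ iterations.

| $\gamma$ | $d$ | $\kappa$ | Simplified JD, $\eta=\theta$, best strategy | Complete JD, $\eta=0$, at most |
|---|---|---|---|---|
| $0.5$ | 20 | $2^{19}$ | 1179 | 51 |
| $0.1$ | 7 | $10^6$ | 3641 | 46 |
| $0.01$ | 3 | $10^4$ | 1151 | 58 |
| $0.01$ | 4 | $10^6$ | 11513 | 81 |

These results agree with the mesh-independent convergence reported in Reference [2], since $1/g$ is bounded whenever $\kappa$ and $1/\gamma$ are. They limit its interpretation. If $K$ is efficient because the condition number is small, it remains efficient after the shift. If it is efficient because the spectrum is clustered, that advantage can be lost entirely, and no stopping strategy for the simplified method recovers it.
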